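# Discounted Optima and the Long-Run Average: A Short Proof of Dutta's Theorem, and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dutta's convergence theorem concerns value bounded dynamic programs with compact actions, bounded upper semi-continuous rewards and weakly continuous transitions. It asserts that (i) normalized discounted values converge to a constant long-run average value, (ii) a stationary long-run average optimal policy exists, and (iii) any pointwise limit of stationary discounted optima is such a policy. We prove (i) and (ii), under the original hypotheses, from a telescoping inequality and a decreasing recursion. No generalized Fatou lemma, semi-continuous envelope or Tauberian theorem is needed. Assertion (iii) is false as stated, and we give a deterministic counter-example. We prove it under any one of three further conditions: continuous convergence of the policies, setwise continuity of the transitions in the action, or equicontinuity of the discounted values.

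## 1. Introduction

When is a problem with little discounting a good guide to a problem with none? The central result of Dutta [3], his Theorem 3, answers with a condition called value boundedness, which limits the advantage of one initial state over another.¹ This paper asks two questions about that theorem. How little machinery does it need? And in what sense must discounted optimal policies converge for their limit to be optimal?

The usual difficulty is that relative values need not move monotonically with the discount factor, so they have no evident limit to insert in the Bellman equation. We do not look for one. We run a recursion that decreases by construction, and use the relative values only as a floor beneath it. The results, for the model of Section 2, are as follows.

**Values and Existence:** *Under value boundedness, normalized discounted values converge to a constant, which is both the upper and the lower long-run average value. A stationary policy attains it.* These are Dutta's assertions (i) and (ii) in full.

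**Limits of Policies:** *Under value boundedness alone, a pointwise limit of stationary discounted optima need not be long-run average optimal. It is optimal if, in addition, the convergence is continuous, or the transitions are setwise continuous in the action, or the discounted values are equicontinuous.* Thus we prove assertion (iii) only in corrected form, because the original form is false.

Several proofs of existence are available. Dutta embeds the state space in a cone of twice the dimension, extends the relative values to monotone functions, and applies Helly's theorem and a generalized Fatou lemma. Schäl [10] and Feinberg, Kasyanov and Zadoianchuk [5] take a generalized limit of the relative values, jointly in the state and the discount factor. They then use Fatou's lemma for weakly converging measures (see Serfozo [11]) and a Tauberian theorem. The simplest proof known to us is that of Vega-Amaya [12], who replaces the Fatou lemma by semi-continuous envelopes and an interchange of limits and minima.² These three papers allow unbounded costs, which we do not. Their criterion, however, is the lower average, so the upper value needs a further argument, such as Lemma 9 of [3]. Relating the optimal policy to the discounted ones is another step (see [5, Theorem 6.1]).

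Our proof shares with [12] the interchange of a monotone limit and a maximum, and it ends with the classical verification argument. It is simpler in two places.

- One inequality shows that the limit value exists and bounds the upper average of every policy. It replaces the Tauberian theorem, the choice of a subsequence of discount factors, and Dutta's Lemma 9. Comparisons of this kind go back to Lehrer and Monderer [6] and Lehrer and Sorin [7], and we claim no novelty for the bound itself.
- One recursion replaces the construction and regularization of a limiting relative value. It also places the optimal policy among the limits of discounted ones, a conclusion of the type found in [10] and [5]. Its truncation at zero is borrowed from the minimum initial credit iteration for finite energy games (Brim et al. [2]).

Section 2 describes the model and Section 3 the two tools. Section 4 states the theorem, Section 5 gives the counter-example, and Section 6 concludes. The proofs are collected in Section 7.

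¹ All references are to the January 1991 working paper, which we have not compared with the journal version. Its results on the catching-up and strong long-run average criteria are not treated here.

² The descriptions of [2] and [12] are from memory.

## 2. The Dynamic Programming Model

### 2.1. Definitions

The state space $S$ is a non-empty Borel subset of a Polish space. This includes the closed subsets of $\mathbb R^m$ used in [3]. The action space $A$ is a non-empty compact metric space. The reward $r:S\times A\to\mathbb R$ is bounded and upper semi-continuous (usc). The transition probability $q(\cdot\mid s,a)$ is weakly continuous in $(s,a)$.

A policy $\pi$ chooses each action measurably as a function of the history. A stationary policy is identified with a Borel map $f:S\to A$. For $\delta\in[0,1)$ and $N\ge1$ put

$$V(s,\delta)=\sup_\pi E^\pi_s\sum_{t=0}^\infty\delta^t r(s_t,a_t),\qquad J_N(s,\pi)=E^\pi_s\sum_{t=0}^{N-1}r(s_t,a_t).$$

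The lower and upper long-run average values are

$$v_*(s)=\sup_\pi\liminf_{N\to\infty}\frac{J_N(s,\pi)}N,\qquad v^*(s)=\sup_\pi\limsup_{N\to\infty}\frac{J_N(s,\pi)}N .$$

A policy is *long-run average optimal* if it attains $v_*(s)$ at every $s$. For a Borel function $\varphi$ on $S$ that is bounded above, write

$$L\varphi(s,a)=r(s,a)+\int\varphi(s')\,q(ds'\mid s,a).$$

### 2.2. Three Standard Facts

We use the following facts, versions of which are also used in [3]. None concerns the limit $\delta\to1$.

**(F1)** If $\varphi$ is usc and bounded above, then $L\varphi:S\times A\to[-\infty,\infty)$ is usc [1, Proposition 7.31].

**(F2)** Let $D\subset S\times A$ be closed, with non-empty sections $D(s)$, and let $F:D\to[-\infty,\infty)$ be usc. Then $\max_{a\in D(s)}F(s,a)$ is usc in $s$ and is attained by a Borel selection $f(s)\in D(s)$ [1, Proposition 7.33].

**(F3)** For $\delta<1$, the function $V=V(\cdot,\delta)$ is bounded and usc, and $V(s)=\max_a L(\delta V)(s,a)$. A stationary policy is optimal for the discount factor $\delta$ if and only if it attains this maximum at every state, and such a policy exists ([8]; in this generality, [5, Section 2 and Theorem 4.1]).

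## 3. An Upper Bound and a Decreasing Recursion

As in [10], we measure values from the top:

$$g_\delta=(1-\delta)\sup_{s}V(s,\delta),\qquad w_\delta=V(\cdot,\delta)-\sup_sV(s,\delta)\le0 .$$

Then $|g_\delta|\le\sup|r|$, and the Bellman equation becomes

$$w_\delta(s)+g_\delta=\max_a L(\delta w_\delta)(s,a).\tag{1}$$

Both tools rest on one observation: raising the discount factor can only lower the present value of a non-positive continuation.

**Proposition 1:** *The number $g_\delta$ is non-increasing in $\delta$. Its limit $\nu=\lim_{\delta\uparrow1}g_\delta$ satisfies $v^*(s)\le\nu$ for all $s$.*

Now fix any sequence $\delta_n\uparrow1$ in $[0,1)$, and any stationary policies $h_n$ optimal for $\delta_n$. Write $w_n$ for $w_{\delta_n}$. Since $g_{\delta_n}\ge\nu$, (1) and (F3) give

$$w_n(s)+\nu\le L(\delta_nw_n)(s,h_n(s)).\tag{2}$$

Let $\Gamma_n$ be the closure in $S\times A$ of the union of the graphs of $h_n,h_{n+1},\dots$, and let $\Gamma=\bigcap_n\Gamma_n$. The recursion is $u_0=0$ and $u_{n+1}=\Phi_nu_n$, where

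$$\Phi_n\varphi(s)=\min\Big\{0,\ \max_{a\in\Gamma_n(s)}L(\delta_n\varphi)(s,a)-\nu\Big\}.\tag{3}$$

**Proposition 2:** *Suppose there is a function $B:S\to\mathbb R$ with $w_n\ge-B$ for all $n$. Then $u_n$ decreases to a usc function $u$ with $-B\le u\le0$, and there is a stationary policy $f$, with graph in $\Gamma$, such that*

$$u(s)+\nu\le Lu(s,f(s))\quad\text{for all }s.\tag{4}$$

One may read $-u(s)$ as a reserve that finances a payout of $\nu$ in every period, when fair insurance is available and debt is forbidden. The reserve required grows as the horizon lengthens and the interest rate falls. Proposition 2 says that it stays finite.

The sets $\Gamma_n$ serve only to locate $f$. For values and existence alone, they may all be replaced by $S\times A$.

## 4. The Long-Run Average Limit

Dutta's *value boundedness* condition is:

**(A1)** There are $z\in S$, a real-valued function $M(\cdot)$ and a real number $M$ such that $M(s)<V(s,\delta)-V(z,\delta)<M$ for all $s\in S$ and $\delta\in[0,1)$.

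**Theorem 1:** *Assume (A1). Let $\delta_n\uparrow1$, and let $h_n$ be a stationary optimal policy for $\delta_n$.*

*(i) For every $s$, $\ \lim_{\delta\uparrow1}(1-\delta)V(s,\delta)=v_*(s)=v^*(s)=\nu$.*

*(ii) There is a stationary long-run average optimal policy. It can be chosen with graph in $\Gamma$.*

*(iii) Suppose $h_n\to h$ pointwise. Then $h$ is a stationary long-run average optimal policy if at least one of the following holds:*

- *(a) $h_n(s_n)\to h(s)$ whenever $s_n\to s$ (continuous convergence);*
- *(b) $q(C\mid s,a)$ is continuous in $a$, for every state $s$ and Borel set $C$;*
- *(c) the functions $V(\cdot,\delta_n)$ are equicontinuous at every state.*

Condition (a) holds if $S$ is discrete, or if $h_n$ converges locally uniformly to a continuous limit. Condition (b) holds if $A$ is finite. By Scheffé's lemma it also holds if the transitions have densities that are continuous in the action. In models satisfying (b), Dutta's third assertion is therefore true as written. Condition (c) is of the type used by Ross [9].

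**Remark:** As in [3], feasible actions may depend on the state. If the feasible sets $A(s)\subset A$ are non-empty and have closed graph, that graph contains every $\Gamma_n$, and the proofs are unchanged.

## 5. A Counter-Example

Let $S=A=\{0\}\cup\{2^{-k}:k\ge0\}\cup\{2\}$, a compact subset of $\mathbb R$. State $2$ is absorbing and pays nothing. At any other state $s$ there are two kinds of action.

- *Waiting* ($a=2$) moves the state to $2s$. It pays a prize of $2$ if $s=1$, and nothing otherwise.
- *Jumping* ($a\ne2$) moves the state to $a$ and pays $-1-a$.

The points $1$ and $2$ are isolated, so the reward and the transition are jointly continuous. Waiting forever costs nothing, and the prize is paid at most once. Hence $0\le V\le2$, (A1) holds, and the long-run average value is $0$.

**Proposition 3:** *In this problem there are stationary discounted optimal policies $h(\cdot,\delta)$ that converge pointwise, as $\delta\uparrow1$, to a policy whose long-run average from state $0$ is $-1$.*

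A patient agent at $0$ jumps once, to a small positive state, and waits for the prize. The more patient she is, the smaller the state she picks. The limit policy jumps from $0$ to $0$ and pays for the jump forever.

The example also locates the gap in [3]. Lemma 7 and equation (19) there use optimal actions at states $s_n$ approaching $s$. Pointwise convergence controls the actions at $s$, but not those at $s_n$. Condition (a) supplies the missing control.

## 6. Conclusions

In the model of Section 2, value boundedness gives convergence of values and existence of a stationary long-run average optimum by monotone arguments alone. It also guarantees that the limiting graph $\Gamma$ of the discounted optima contains an optimal policy. That policy need not be their pointwise limit. An application that uses the pointwise limit should check a further condition, such as (a), (b) or (c).

## 7. Proofs

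### 7.1. The Upper Bound

**Proof of Proposition 1:** Fix $\delta<1$ and $\beta\in[\delta,1]$. Since $\beta w_\delta\le\delta w_\delta$, equation (1) gives, for all $(s,a)$,

$$r(s,a)-g_\delta\le w_\delta(s)-\beta\int w_\delta\,dq(\cdot\mid s,a).$$

Evaluate this at $(s_t,a_t)$ under any policy $\pi$, multiply by $\beta^t$, take expectations and sum:

$$E^\pi_s\sum_{t=0}^{N-1}\beta^t\big(r(s_t,a_t)-g_\delta\big)\le w_\delta(s)-\beta^NE^\pi_sw_\delta(s_N)\le\beta^N\sup|w_\delta|.$$

If $\beta<1$, let $N\to\infty$. This gives $(1-\beta)V(s,\beta)\le g_\delta$ for all $s$, so $g_\beta\le g_\delta$. If $\beta=1$, divide by $N$ and let $N\to\infty$. This gives $v^*(s)\le g_\delta$ for all $\delta$, so $v^*(s)\le\nu$. ∎

### 7.2. The Recursion

**Proof of Proposition 2:** By (F1) and (F2), each $\Phi_n$ maps the class of bounded, non-positive usc functions into itself. On this class $\Phi_n$ preserves order. Also $\Phi_{n+1}\varphi\le\Phi_n\varphi$, because $\delta_{n+1}\varphi\le\delta_n\varphi$ and $\Gamma_{n+1}\subset\Gamma_n$. Finally $\Phi_jw_j\ge w_j$ by (2), because $w_j\le0$ and $h_j(s)\in\Gamma_j(s)$.

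We claim that

$$u_{n+1}\le u_n\qquad\text{and}\qquad u_n\ge w_j\ \text{ for all }j\ge n.$$

Both hold for $n=0$, since $u_0=0$. If they hold for $n$, then

$$u_{n+2}=\Phi_{n+1}u_{n+1}\le\Phi_nu_n=u_{n+1},\qquad u_{n+1}=\Phi_nu_n\ge\Phi_jw_j\ge w_j\quad(j\ge n).$$

So $u_n$ decreases to a function $u$ with $-B\le u\le0$. It is usc, being an infimum of usc functions. The functions $\delta_nu_n$ also decrease to $u$.

Fix $s$. The sets

$$K_n=\{a\in\Gamma_n(s):\ L(\delta_nu_n)(s,a)\ge u(s)+\nu\}$$

are compact and decreasing. They are non-empty by (3), since $u_{n+1}(s)\ge u(s)$. Hence they have a common point $a\in\Gamma(s)$, and monotone convergence gives $Lu(s,a)\ge u(s)+\nu$. By (F1) we may now apply (F2) to $Lu$ on $\Gamma$, and the resulting selection $f$ satisfies (4). ∎

### 7.3. The Convergence Theorem

We first record the classical verification argument.

**Lemma 1:** *If a Borel function $u:S\to(-\infty,0]$ and a stationary policy $f$ satisfy (4), then $v_*=v^*=\nu$ on $S$ and $f$ is long-run average optimal.*

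**Proof:** By (4),

$$E^f_su(s_t)+\nu\le E^f_sr(s_t,a_t)+E^f_su(s_{t+1}).$$

By induction on $t$, all these expectations are finite. Summing and using $u\le0$ gives $J_N(s,f)\ge N\nu+u(s)$. With Proposition 1,

$$\nu\le\liminf_{N}J_N(s,f)/N\le v_*(s)\le v^*(s)\le\nu.\qquad∎$$

**Proof of Theorem 1 (i) and (ii):** By (A1), $\sup_sV(s,\delta)\le V(z,\delta)+M$. Hence $-B\le w_\delta\le0$ for all $\delta$, where $B(s)=M-M(s)$. Therefore

$$(1-\delta)V(s,\delta)=g_\delta+(1-\delta)w_\delta(s)\to\nu .$$

Proposition 2 and Lemma 1 give the remaining statements. ∎

**Proof of Theorem 1 (iii):** Assume (a). Every $(s,a)\in\Gamma$ is a limit of points $(x_j,h_{n_j}(x_j))$ with $n_1<n_2<\cdots$. Apply (a) to the sequence equal to $x_j$ at index $n_j$ and to $s$ at all other indices. This gives $a=h(s)$. So the optimal policy in (ii) is $h$ itself.

For (b) and (c) we use the familiar argument with tail suprema (compare [10] and [4]). The map $h$ is Borel, as a pointwise limit of Borel maps. Put $b_k=\sup_{n\ge k}\delta_nw_n$. Each $b_k$ is Borel, and is bounded because $\delta_kw_k\le b_k\le0$. These functions decrease to $b=\limsup_nw_n$, and $-B\le b\le0$.

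The integral $\int b_k\,dq(\cdot\mid s,a)$ is continuous in $a$. Under (b), this is because $b_k$ is a uniform limit of simple functions. Under (c), it is because $b_k$ is continuous, being the supremum of an equicontinuous family. In either case $Lb_k(s,\cdot)$ is usc. By (2),

$$w_n(s)+\nu\le Lb_k(s,h_n(s))\qquad(n\ge k).$$

Letting $n\to\infty$ gives $b(s)+\nu\le Lb_k(s,h(s))$. Letting $k\to\infty$, monotone convergence shows that $b$ and $h$ satisfy (4). Lemma 1 applies. ∎

### 7.4. The Counter-Example

**Proof of Proposition 3:** Jumping to $2^{-k}$ and then waiting is worth $c_k=2\delta^{k+1}-1-2^{-k}$. Let $c=c(\delta)=\sup_kc_k$. For each $k$, $c_k$ increases to $1-2^{-k}$ as $\delta\uparrow1$. Hence $c\le1$ and $c(\delta)\to1$. Take $\delta$ close enough to $1$ that $c>0$. The supremum is then attained, since $c_k\to-1$ as $k\to\infty$.

Define

$$U(2)=0,\qquad U(0)=c,\qquad U(2^{-k})=\max\{2\delta^k,c\}.$$

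With continuation $U$, the actions at states other than $2$ have the following values.

- A jump to $0$ is worth $\delta c-1<c$, and a jump to $2^{-k}$ is worth $\max\{c_k,\ \delta c-1-2^{-k}\}$. So the best jump is worth $c$, and the best jumps are exactly those with $c_k=c$.
- Waiting is worth $\delta c<c$ at state $0$. It is worth $2$ at state $1$, and $\max\{2\delta^k,\delta c\}$ at state $2^{-k}$ for $k\ge1$.

Thus $U$ solves the Bellman equation. The Bellman operator is a contraction on bounded functions, so $U=V(\cdot,\delta)$.

Let $h(\cdot,\delta)$ be any stationary optimal policy that chooses $a=2$ at state $2$, where the action is immaterial. At state $0$ it jumps to some $2^{-k}$ with $c=c_k\le1-2^{-k}$. Hence

$$0<h(0,\delta)\le1-c(\delta)\to0 .$$

At a fixed state $2^{-k}$, waiting is the only optimal action once $2\delta^k>1$. So $h(\cdot,\delta)$ converges pointwise to the policy with $h(0)=0$ and $h(s)=2$ for $s\neq0$. From state $0$, this policy stays at $0$ and earns $-1$ in every period. ∎

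## References

1. D.P. Bertsekas and S.E. Shreve, "Stochastic Optimal Control: The Discrete Time Case," Academic Press, New York, 1978.
2. L. Brim, J. Chaloupka, L. Doyen, R. Gentilini and J.-F. Raskin, Faster Algorithms for Mean-Payoff Games, Formal Methods in System Design 38 (2011), 97–118.
3. P.K. Dutta, What Do Discounted Optima Converge To? A Theory of Discount Rate Asymptotics in Economic Models, Rochester Center for Economic Research Working Paper No. 264, 1991. Journal version: J. Econ. Theory 55 (1991), 64–94.
4. E.A. Feinberg, P.O. Kasyanov and Y. Liang, Fatou's Lemma in Its Classical Form and Lebesgue's Convergence Theorems for Varying Measures with Applications to Markov Decision Processes, Teor. Veroyatnost. i Primenen. 65 (2020), 338–367; arXiv:1902.01525.
5. E.A. Feinberg, P.O. Kasyanov and N.V. Zadoianchuk, Average Cost Markov Decision Processes with Weakly Continuous Transition Probabilities, Math. Oper. Res. 37 (2012), 591–607. Numbering as in arXiv:1202.4122.
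6. E. Lehrer and D. Monderer, Discounting versus Averaging in Dynamic Programming, Games Econ. Behav. 6 (1994), 97–113.
7. E. Lehrer and S. Sorin, A Uniform Tauberian Theorem in Dynamic Programming, Math. Oper. Res. 17 (1992), 303–307.
8. A. Maitra, Discounted Dynamic Programming on Compact Metric Spaces, Sankhyā Ser. A 30 (1968), 211–216.
9. S.M. Ross, Arbitrary State Markovian Decision Processes, Ann. Math. Stat. 39 (1968), 2118–2122.
10. M. Schäl, Average Optimality in Dynamic Programming with General State Space, Math. Oper. Res. 18 (1993), 163–172.
11. R. Serfozo, Convergence of Lebesgue Integrals with Varying Measures, Sankhyā Ser. A 44 (1982), 380–402.
12. Ó. Vega-Amaya, On the Vanishing Discount Factor Approach for Markov Decision Processes with Weakly Continuous Transition Probabilities, J. Math. Anal. Appl. 426 (2015), 978–985.
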